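\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ord}{\mathbf{i}}
\newcommand{\risk}{\mathcal{R}}

\begin{document}

\title{The exact speedup of accelerated gradient methods that visit the terms of a convex sum in a prescribed order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Optimized Gradient Method is faster than Nesterov's method by a factor $\sqrt2$, and in high dimension no method based on full gradients does better. We study how much more can be gained when the objective is a sum of convex, $L_i$-smooth functions whose gradients are evaluated one at a time, in an order fixed in advance. For every order of length $k$ that contains each term, we determine the exact minimax error of deterministic methods in dimension at least $2k+2$. It is given by an explicit convex program, and an explicit method attains it. If the $i$-th term is visited $k_i\ge1$ times and the initial distance to the solutions is $R$, the minimax error of the best prescribed order lies between $\pi^2/96$ and $1$ times $R^2\sum_iL_i/(k_i+1)^2$. Both constants are sharp. For many terms with equal $L_i$ and many passes, the cyclic order is asymptotically the best prescribed order. It then gives a further {\it factor $\sqrt{96}/\pi\approx3.12$ speedup} over the Optimized Gradient Method with smoothness constant $\sum_iL_i$.
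\end{abstract}

\section{Introduction}
We are interested in the problem
$$\min_{x\in H}\ f(x):=\sum_{i=1}^nf_i(x),$$
posed in a real Hilbert space $H$, where each $f_i$ is convex and $L_i$-smooth, with $L_i>0$. We write $L=\sum_iL_i$, which is the best smoothness constant for $f$ that these hypotheses guarantee. The set $S$ of minimizers is nonempty, and $f^*$ is the optimal value. The starting point is the origin, and $\dist(0,S)\le R$.

\medskip
{\bf The speedup of full gradient methods.} After $N$ evaluations of $\nabla f$, Nesterov's method \cite{Nesterov} guarantees an error of about $2LR^2/N^2$. The {\it Optimized Gradient Method} (OGM) \cite{DroriTeboulle,KimFessler} halves this bound, and so needs $\sqrt2$ times fewer iterations. Wang and Peypouquet \cite{WP} trace this kind of gain, under strong convexity or quadratic growth, to the coefficient $\gamma$ in the inertial system
$$\ddot x+\alpha\dot x+\beta\nabla^2f(x)\dot x+\gamma\nabla f(x)=0.$$
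Raising $\gamma$ accelerates time by $\sqrt\gamma$, but their explicit discretization only allows $\gamma$ up to about $2$. For convex functions, no other use of full gradients can help, since OGM is exactly minimax optimal in high dimension \cite{Drori}. Exactly optimal methods are also known for strongly convex functions \cite{ITEM,DroriTaylor}, and for one smooth term plus one proximal term \cite{OptISTA,ProxITEM}.

\medskip
{\bf Incremental methods.} A sum offers another way to discretize the dynamics: the forces $\nabla f_i$ can be evaluated at different points and with different frequencies. For equal $L_i$, deterministic methods can gain at most a constant factor in this way \cite{WS} (see also \cite{AB}), whereas random sampling gains a factor of order $\sqrt n$ \cite{LanZhou,WS}. Improved constants for randomized methods were obtained in \cite{ZSC}, and a cyclic method that outperforms Gradient Descent on strongly convex sums was given in \cite{DIAG}. For two terms with different smoothness, {\it gradient sliding} \cite{LanOuyang} evaluates each $\nabla f_i$ only $\mathcal O(R\sqrt{L_i/\varepsilon})$ times to reach accuracy $\varepsilon$. More terms can be handled by nesting, with constants that grow with the number of levels \cite{KB}.

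This raises two questions. How far past the limit of OGM can one go by splitting the gradient? And what is the best accuracy for given numbers of evaluations of $\nabla f_1,\dots,\nabla f_n$?

\medskip
{\bf Prescribed orders.} An {\it order} is a sequence $\ord=(i_1,\dots,i_k)$ in $\{1,\dots,n\}$ in which each index $i$ appears $k_i\ge1$ times. A deterministic method {\it follows} $\ord$ if, at step $t$, it chooses a point $x_t$ and receives $f_{i_t}(x_t)$ and $\nabla f_{i_t}(x_t)$. After $k$ steps it returns a point $\hat x$. The points may depend in any way on the previous answers. The {\it minimax error} is
$$\risk(\ord)=\inf_{\text{methods following }\ord}\ \ \sup_{f_1,\dots,f_n}\ \big(f(\hat x)-f^*\big),$$
where the supremum runs over the problems described above. Our upper bounds hold in every Hilbert space. Our lower bounds require $\dim H\ge2k+2$, and do not cover methods that choose the indices at random or in response to the answers.

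\medskip
{\bf Our contribution.} We answer both questions for prescribed orders.
\begin{enumerate}
\item We determine $\risk(\ord)$ exactly, for all $n$, $k$, $L_1,\dots,L_n$ and $\ord$, in terms of a convex program with $3k$ scalar variables, and we give a method that attains it (Theorems \ref{T:upper} and \ref{T:exact}). The case $n=1$ is the problem solved in \cite{KimFessler,Drori}. We know of no earlier exact result for two or more terms accessed through their gradients.

\item We show that the guarantees of the individual terms add up. For given $k_1,\dots,k_n\ge1$, the best order satisfies
$$\frac{\pi^2}{96}\,R^2\sum_{i=1}^n\frac{L_i}{(k_i+1)^2}\le\risk(\ord)\le R^2\sum_{i=1}^n\frac{L_i}{(k_i+1)^2}$$
(Theorem \ref{T:additive}). Gradient sliding thus extends to any number of terms, in a single loop and with an absolute constant. It is optimal, up to an absolute constant, to visit $f_i$ with frequency proportional to $L_i^{1/3}$ (Corollary \ref{C:third}).

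\item For $L_i=L/n$ and $N$ passes over the terms, the cyclic order attains the constant $\pi^2/96$ as $n,N\to\infty$ (Theorem \ref{T:cyclic}). The table summarizes the resulting hierarchy, at equal numbers $k=nN$ of component gradients.
\end{enumerate}

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
{\bf Method} & {\bf Coefficient of $LR^2/N^2$, $N\to\infty$} & {\bf Speedup, $n\to\infty$}\\
\hline
Nesterov \cite{Nesterov} & $2$ & $1$\\
\hline
OGM \cite{KimFessler} & $1$ & $\sqrt2$\\
\hline
Cyclic order (Theorem \ref{T:cyclic}) & $\frac{\pi^2}{96}\left(1+\frac{12}{n}\right)$ & $8\sqrt3/\pi\approx4.41$\\
\hline
Any prescribed order & at least $\frac{\pi^2}{96}$ & at most $8\sqrt3/\pi$\\
\hline
\end{tabular}
\end{center}

Several of our tools are borrowed. The corrected values $f-\frac1{2L}\|\nabla f\|^2$ come from the energies in \cite{PPR,WP}, and keeping one averaged point per term goes back at least to \cite{LanZhou}. Choosing the method together with the weights in its proof is the approach of \cite{DroriTeboulle,KimFessler,Constructive}. The lower bound uses smoothed maxima of affine functions, as in \cite{Drori,DroriTaylor}, and the resisting oracle of \cite{NY}.

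\medskip
{\bf Organization of the paper.} Section \ref{S:exact} treats an arbitrary order. The convex program is introduced in Subsection \ref{SS:schedules}, the method in \ref{SS:method}, and the matching lower bound in \ref{SS:lower}. Section \ref{S:speedup} estimates the value of the program for unequal budgets and for the cyclic order, and ends with an application to quadratic growth. Two technical proofs are in the appendices.

\section{Exact worst-case analysis}\label{S:exact}
In this section, the order $\ord$ is fixed, and we compute $\risk(\ord)$.

\subsection{Schedules and some basic estimates}\label{SS:schedules}
Given numbers $a_1,\dots,a_k$, set
$$b_{i,t}=1-\sum_{s\le t,\ i_s=i}a_s\qquad(0\le t\le k).$$
The weights $(a_t,\kappa_t)_{t\le k}$ are {\it admissible} if
\begin{equation}\label{E:admissible}
0\le a_t\le\kappa_t\le1-b_{i_t,t}\quad\text{for all }t,\qquad b_{i,k}\ge0\quad\text{for all }i.
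\end{equation}
A {\it schedule} consists of admissible weights and real numbers $\nu_1,\dots,\nu_k$. We always put $\nu_{k+1}=0$. For $1\le t\le k+1$, define the quadratic form
\begin{equation}\label{E:E}
E_{i,t}(u,g,w)=u^2+w^2-2b\,uw-2(g-u)(aw-\kappa g),
\end{equation}
where $b=b_{i,t-1}$, and where $(a,\kappa)=(a_t,\kappa_t)$ if $t\le k$ and $i=i_t$, and $(a,\kappa)=(0,0)$ otherwise. Let
\begin{equation}\label{E:omega}
\omega_{i,t}=\sup_{(u,g,w)\in\R^3}\big[2w-2\nu_tu-E_{i,t}(u,g,w)\big]-1.
\end{equation}
The {\it cost} of the schedule is $\max_{t\le k+1}\sum_iL_i\omega_{i,t}$, and the quantity that governs our results is
\begin{equation}\label{E:program}
\sigma(\ord)=\min_{\text{schedules}}\ \max_{1\le t\le k+1}\ \sum_{i=1}^nL_i\,\omega_{i,t}.
\end{equation}

Expanding the squares shows that
\begin{equation}\label{E:squares}
\begin{aligned}
E_{i,t}={}&(b-a)(w-u)^2+a(w-g)^2+\kappa(g-u)^2\\
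&+(1-b)w^2+(\kappa-a)g^2+(1-b+a-\kappa)u^2.
\end{aligned}
\end{equation}
All the coefficients are nonnegative by \eqref{E:admissible}, so the function maximized in \eqref{E:omega} is concave. When $a=\kappa=0$, in particular for a term that is not being visited, we get $\omega_{i,t}=\omega_0(b,\nu_t)$, where
$$\omega_0(b,\nu)=\frac{(b-\nu)^2}{1-b^2}\quad(b<1),\qquad\omega_0(1,1)=0,\qquad\omega_0(1,\nu)=\infty\quad(\nu\ne1).$$
Restricting \eqref{E:omega} to $g=u$, or to $g=0$, gives
\begin{equation}\label{E:two_sides}
\omega_{i,t}\ge\max\big\{\omega_0(b_{i,t-1},\nu_t),\ \omega_0(b_{i,t},\nu_t)\big\}\qquad(t\le k).
\end{equation}

\begin{remark}
Each $\omega_{i,t}$ is a supremum of affine functions of the schedule, so the cost is convex and lower semicontinuous. Its sublevel sets are bounded by \eqref{E:two_sides}, and the minimum in \eqref{E:program} is attained. Moreover, $0\le\sigma(\ord)\le L$. To see this, take $\nu_t=1$ for $t\le k$, with $a_t=\kappa_t=1$ at the first visit of each term and $a_t=\kappa_t=0$ at the other visits. Then every $\omega_{i,t}$ is $0$ or $1$.
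\end{remark}

\begin{remark}
One can read $\nu_t$ as a clock that runs from $1$ to $0$. Each term has its own reading $b_{i,t}$, which can only be reset when that term is visited. The cost measures how far the readings stray from the clock.
\end{remark}

We extend $E_{i,t}$ to $H^3$ by replacing products with inner products.

\begin{lemma}\label{L:basic}
Consider a schedule of cost at most $\sigma<\infty$, and let $t\le k+1$. If $U_i,V_i,G\in H$ and $\nu_t\sum_iL_iU_i=0$, then
$$\sum_iL_iE_{i,t}(U_i,G,V_i)\ge\frac{1}{L+\sigma}\Big\|\sum_iL_iV_i\Big\|^2.$$
\end{lemma}

\begin{proof}
By expanding in an orthonormal basis, we may assume $H=\R$. For every $\theta\in\R$, definition \eqref{E:omega} yields
$$2\theta\sum_iL_iV_i-\theta^2\sum_iL_iE_{i,t}(U_i,G,V_i)\le L+\sigma.$$
If $\sum_iL_iV_i\ne0$, take $\theta=(L+\sigma)/\sum_iL_iV_i$. Otherwise, use \eqref{E:squares}.
\end{proof}

\subsection{Arbitrary order: an optimal method}\label{SS:method}
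Fix a schedule of cost at most $\sigma<\infty$. The method stores two vectors $z_i,v_i$ for each term, all initially zero. After $t$ steps, it solves the linear system
\begin{equation}\label{E:system}
\left\{
\begin{aligned}
u_i+b_{i,t}\,y_i+(1-b_{i,t})z_i&=m&&(1\le i\le n),\\
y_i+b_{i,t}\,u_i+v_i&=\tfrac{1}{L+\sigma}\textstyle\sum_jL_jy_j&&(1\le i\le n),\\
\textstyle\sum_jL_ju_j&=0,
\end{aligned}
\right.
\end{equation}
in the unknowns $u_i,y_i,m\in H$. Any solution will do. Step $t$ uses the solution $(u^\circ,y^\circ)$ found after $t-1$ steps and, with $l=i_t$, performs
\begin{equation}\label{E:method}\tag{IAM}
\left\{
\begin{array}{rcl}
x_t&=&u_l^\circ+z_l+\dfrac{a_t}{\kappa_t}(y_l^\circ-z_l),\\[8pt]
g_t&=&\nabla f_l(x_t)/L_l,\\[3pt]
z_l&\leftarrow&z_l+\dfrac{\kappa_t}{1-b_{l,t}}(x_t-g_t-z_l),\\[8pt]
v_l&\leftarrow&v_l+a_tg_t.
\end{array}
\right.
\end{equation}
If $\kappa_t=0$, the step changes nothing. The output of this {\it Incremental Accelerated Method} is the vector $\hat x=m$ found after $k$ steps.

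To build an energy sequence, consider the quadratic function
$$J_t(u,y)=\frac{\|\sum_iL_iy_i\|^2}{2(L+\sigma)}-\sum_iL_i\left[\frac{\|u_i\|^2+\|y_i\|^2}{2}+\langle v_i+b_{i,t}u_i,y_i\rangle+(1-b_{i,t})\langle u_i,z_i\rangle\right],$$
where $z_i,v_i$ have their values after $t$ steps. Let $D_t$ be the increment of $(1-b_{l,\cdot})z_l$ at step $t$. With $z_l$ taken before the update, we have
\begin{equation}\label{E:D}
D_t=\kappa_t(x_t-g_t)-(\kappa_t-a_t)z_l=\kappa_t(u_l^\circ-g_t)+a_ty_l^\circ.
\end{equation}
The energy is
$$W_t=K_t+\sup\Big\{J_t(u,y):\ \sum_iL_iu_i=0\Big\},\qquad K_t=\sum_{s\le t}L_{i_s}\langle g_s,D_s\rangle.$$
System \eqref{E:system} is the optimality condition for this supremum, with multiplier $m$.

\begin{lemma}\label{L:energy}
System \eqref{E:system} has a solution at every step, each solution attains the supremum in $W_t$, and $W_k\le\dots\le W_0=0$.
\end{lemma}

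\begin{proof}
Suppose $W_t$ is finite. Then $J_t$ is concave on the constraint subspace. Projecting the variables onto the finite-dimensional span of the stored vectors does not decrease $J_t$, so the supremum is attained. The maximizers are then exactly the solutions of \eqref{E:system}.

The function $J_0$ is homogeneous, and Lemma \ref{L:basic} with $t=1$, $U=u$, $V=-y$ and $G=u_{i_1}$ gives $W_0=0$. Now assume that $W_{t-1}$ is finite, and let $\sum_iL_iu_i=0$. By the definitions,
$$K_t+J_t(u,y)=K_{t-1}+J_{t-1}(u,y)+L_l\langle g_t-u_l,D_t-a_ty_l\rangle.$$
Put $U=u-u^\circ$, $V=y^\circ-y$ and $G=g_t-u_l^\circ$. By \eqref{E:D}, the last term equals $L_l\langle G-U_l,a_tV_l-\kappa_tG\rangle$. Expanding $J_{t-1}$ around its maximizer $(u^\circ,y^\circ)$, we find
$$K_t+J_t(u,y)=W_{t-1}+\frac{\|\sum_iL_iV_i\|^2}{2(L+\sigma)}-\frac12\sum_iL_iE_{i,t}(U_i,G,V_i).$$
Lemma \ref{L:basic} gives $W_t\le W_{t-1}$.
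\end{proof}

The decrease of the energy leads to the following guarantee.

\begin{theorem}\label{T:upper}
Let each $f_i$ be convex and $L_i$-smooth, and run \eqref{E:method} with a schedule of cost at most $\sigma<\infty$. For every $x^*\in S$,
$$f(\hat x)-f^*\le\frac{L\sigma}{2(L+\sigma)}\|x^*\|^2.$$
\end{theorem}

\begin{proof}
Define
$$G_i(x)=\frac{\nabla f_i(x)}{L_i},\qquad Y_i(x)=x-G_i(x),\qquad\psi_i(x)=\frac{f_i(x)}{L_i}-\frac12\|G_i(x)\|^2.$$
The standard inequality $f_i(x')\ge f_i(x)+\langle\nabla f_i(x),x'-x\rangle+\frac1{2L_i}\|\nabla f_i(x')-\nabla f_i(x)\|^2$ (see \cite{THG}) is equivalent to
\begin{equation}\label{E:interpolation}
\psi_i(x)\le\psi_i(x')+\langle G_i(x),Y_i(x)-Y_i(x')\rangle.
\end{equation}
Write $\psi_i^*=\psi_i(x^*)$ and $y_i^*=Y_i(x^*)$.

Once $b_{i,t}<1$, the vector $z_i$ is a convex combination of points $Y_i(x_s)$. Let $\bar\psi_i$ be the same combination of the values $\psi_i(x_s)$. By averaging, \eqref{E:interpolation} remains true with $(\bar\psi_i,z_i)$ in place of $(\psi_i(x'),Y_i(x'))$. While $b_{i,t}=1$, this pair only appears below with weight zero.

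At a step $t$ with $i_t=i$, apply \eqref{E:interpolation} at $x=x_t$, with weight $\kappa_t-a_t$ on the pair $(\bar\psi_i,z_i)$ and weight $a_t$ on $x'=x^*$. This gives
$$\kappa_t\psi_i(x_t)-(\kappa_t-a_t)\bar\psi_i-a_t\psi_i^*\le\langle g_t,D_t-a_ty_i^*\rangle.$$
The left-hand side is the increment of $(1-b_{i,\cdot})(\bar\psi_i-\psi_i^*)$. Hence, at the end,
\begin{equation}\label{E:summed}
(1-b_{i,k})(\bar\psi_i-\psi_i^*)\le\sum_{t:\,i_t=i}\langle g_t,D_t\rangle-\langle v_i,y_i^*\rangle.
\end{equation}
Next, apply \eqref{E:interpolation} at $x=\hat x$, with weight $1-b_{i,k}$ on $(\bar\psi_i,z_i)$ and weight $b_{i,k}$ on $x^*$. Setting $\hat g_i=G_i(\hat x)$ and adding \eqref{E:summed}, we obtain
$$\psi_i(\hat x)-\psi_i^*\le\sum_{t:\,i_t=i}\langle g_t,D_t\rangle-\langle v_i+b_{i,k}\hat g_i,y_i^*\rangle+\langle\hat g_i,\hat x-(1-b_{i,k})z_i\rangle-\|\hat g_i\|^2.$$
Since $\nabla f(x^*)=0$, we have $\sum_iL_iy_i^*=Lx^*$ and $\sum_iL_i\|G_i(x^*)\|^2=\sum_iL_i\|y_i^*\|^2-L\|x^*\|^2$. Multiplying the last inequality by $L_i$ and summing therefore yields
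$$f(\hat x)-f^*-\frac{L\sigma}{2(L+\sigma)}\|x^*\|^2\le K_k+J_k(\hat g,y^*)+\Big\langle\sum_iL_i\hat g_i,\hat x\Big\rangle.$$
As a function of $(\hat g,y^*)$, the right-hand side is concave on all of $H^{2n}$, by Lemma \ref{L:basic} with $t=k+1$. Because $\hat x=m$, the solution of \eqref{E:system} is a critical point of this function, and the value there is $W_k\le0$.
\end{proof}

\begin{remark}
Once all $b_{i,t}<1$, the first two lines of \eqref{E:system} give $(u_i,y_i)$ in terms of their two right-hand sides. These two vectors solve a $2\times2$ system whose data are sums over $i$, and only one summand changes at each step. A step then costs one component gradient and a bounded number of vector operations. The schedule depends only on $\ord$ and the $L_i$.
\end{remark}

\subsection{Arbitrary order: a matching lower bound}\label{SS:lower}
A worst-case problem can be built from the optimality conditions of \eqref{E:program}. The next lemma, proved in Appendix \ref{A:dual}, collects what we need from them. We put $b_{i,k+1}=b_{i,k}$, and the indicator $\mathbf 1_{i=i_t}$ is zero for $t=k+1$.

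\begin{lemma}\label{L:dual}
Let $0<\sigma'<\sigma(\ord)$. There exist $\eta\ge1+\sigma'/L$, vectors $\tau,u_i,w_i\in\R^{k+1}$ with $\|\tau\|=1$, numbers $\gamma_t$, and admissible weights $(a,\kappa)$, such that:
\begin{enumerate}
\item[(i)] $\sum_iL_iw_i=L\eta\tau$, and $\sum_iL_iu_{i,t}=0$ for $t\le k$;
\item[(ii)] $w_{i,t}\ge0$ for all $i,t$, and $\gamma_t\ge\max\{0,u_{i_t,t}\}$ for $t\le k$;
\item[(iii)] $p_{i,t}:=b_{i,t}u_{i,t}+\mathbf 1_{i=i_t}a_t\gamma_t-w_{i,t}+\eta\tau_t\ge0$ for all $i,t$;
\item[(iv)] for these $u,\gamma,w$, the pair $(a,\kappa)$ maximizes $\mathcal E=\sum_{i,t}L_iE_{i,t}(u_{i,t},\gamma_t,w_{i,t})$ among admissible weights, and the maximum is at most $L\eta$.
\end{enumerate}
\end{lemma}

We can now identify the minimax error.

\begin{theorem}\label{T:exact}
Let $\ord$ be an order of length $k$, and let $\dim H\ge2k+2$. Then
$$\risk(\ord)=\frac{R^2}{2}\cdot\frac{L\,\sigma(\ord)}{L+\sigma(\ord)},$$
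and \eqref{E:method}, run with an optimal schedule and $\sigma=\sigma(\ord)$, attains this value.
\end{theorem}

\begin{proof}
By Theorem \ref{T:upper}, only the lower bound remains, and we may assume $\sigma(\ord)>0$. Take the data of Lemma \ref{L:dual}. We first work in $\R^{k+1}$, with canonical basis $(e_t)$.

{\it Step 1: the functions.} Let $\delta_t=\gamma_t(\gamma_t-u_{i_t,t})\ge0$. For each $i$, and each $t$ with $i_t=i$, define the affine functions
$$\ell_t(y)=\sum_{s<t}u_{i,s}y_s+\gamma_ty_t+\sum_{s\ge t,\ i_s=i}\delta_s,\qquad\hat\ell_i(y)=\langle u_i,y\rangle.$$
Set
$$\Phi_i=\max\Big\{\hat\ell_i,\ \max_{t:\,i_t=i}\ell_t\Big\},\qquad\Psi_i(y)=\max_{0\le j\le k+1}\Big[-\sum_{s\le j}p_{i,s}(y_s+w_{i,s})\Big]\ge0,$$
and
\begin{equation}\label{E:hard}
f_i(x)=L_i\min_y\Big[\Phi_i(y)+\Psi_i(y)+\frac12\|x-y\|^2\Big].
\end{equation}
Being $L_i$ times a Moreau envelope, $f_i$ is convex and $L_i$-smooth. Its gradient is $L_i(x-y)$, where $y$ is the minimizer in \eqref{E:hard}.

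{\it Step 2: the optimal value.} The numbers $(a_t)_{i_t=i}$ and $b_{i,k}$ form a probability vector. Let $\bar g_i$ be the corresponding average of the gradients of the $\ell_t$ and of $\hat\ell_i$. Its coordinates are $\bar g_{i,t}=b_{i,t}u_{i,t}+\mathbf 1_{i=i_t}a_t\gamma_t$, so \eqref{E:E} gives
$$\mathcal E=\sum_iL_i\Big[\|u_i\|^2+\|w_i\|^2+2\Big(-\langle\bar g_i,w_i\rangle+\sum_{t:\,i_t=i}\kappa_t\delta_t\Big)\Big].$$
Since $\delta_t\ge0$, the choice $\kappa_t=1-b_{i_t,t}$ maximizes this expression for given $a$. With that choice, the inner parenthesis equals
$$\sum_{t:\,i_t=i}a_t\ell_t(-w_i)+b_{i,k}\hat\ell_i(-w_i).$$
By (iv), the probability vector is therefore supported on pieces that are maximal at $-w_i$. It follows that $\bar g_i\in\partial\Phi_i(-w_i)$, and that
$$\mathcal E=\sum_iL_i\big[\|u_i\|^2+\|w_i\|^2+2\Phi_i(-w_i)\big]\le L\eta.$$
Also, $\Psi_i(-w_i)=0$ and $-p_i\in\partial\Psi_i(-w_i)$. Thus $\bar g_i-p_i=w_i-\eta\tau$ is a subgradient of $\Phi_i+\Psi_i$ at $-w_i$. This means that, for $x^*=-\eta\tau$, the minimizer in \eqref{E:hard} is $y=-w_i$. By (i), $\nabla f(x^*)=\sum_iL_i(w_i-\eta\tau)=0$, and
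$$f^*=\sum_iL_i\Big[\Phi_i(-w_i)+\frac12\|w_i\|^2\Big]-\frac{L\eta^2}{2}.$$
On the other hand, $\Phi_i+\Psi_i\ge\hat\ell_i$ implies $f_i(x)\ge L_i(\langle u_i,x\rangle-\frac12\|u_i\|^2)$. Using (i) once more, every $x$ whose last coordinate vanishes satisfies
\begin{equation}\label{E:gap}
f(x)-f^*\ge\frac{L\eta^2-\mathcal E}{2}\ge\frac L2\Big(1-\frac1\eta\Big)\|x^*\|^2\ge\frac{L\sigma'}{2(L+\sigma')}\|x^*\|^2.
\end{equation}

{\it Step 3: each visit reveals one coordinate.} Let $i=i_t$ and $x\in\operatorname{span}\{e_1,\dots,e_{t-1}\}$. We claim that $\nabla f_i(x)\in\operatorname{span}\{e_1,\dots,e_t\}$.

Let $F\le\Phi_i+\Psi_i$ be obtained by keeping only the pieces $\ell_s$ with $s\le t$ in $\Phi_i$, and only those with $j\le t$ in $\Psi_i$. Let $y$ minimize $F+\frac12\|x-\cdot\|^2$, so that $x-y\in\partial F(y)$. By (ii) and (iii), we have $y_s=0$ for $s>t$, and $y_t\ge-\gamma_t$. Every discarded piece $\ell$ of $\Phi_i$ then satisfies
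$$\ell(y)-\ell_t(y)\le(u_{i,t}-\gamma_t)y_t-\delta_t=-(\gamma_t-u_{i,t})(y_t+\gamma_t)\le0.$$
In $\Psi_i$, the piece $j>t$ differs at $y$ from the piece $t$ by $-\sum_{t<s\le j}p_{i,s}w_{i,s}\le0$. Hence $F(y)=\Phi_i(y)+\Psi_i(y)$, and $y$ is also the minimizer in \eqref{E:hard}. This proves the claim.

{\it Step 4: arbitrary methods.} After replacing $f_i$ by $\rho^2f_i(\cdot/\rho)$ with $\rho=R/\eta$, we have $\|x^*\|=R$, and \eqref{E:gap} and Step 3 still hold. Given a method following $\ord$, we run it on the functions
$$x\mapsto f_i\big(\langle\xi_1,x\rangle,\dots,\langle\xi_{k+1},x\rangle\big),$$
choosing the orthonormal vectors $\xi_t\in H$ along the way. Write $x_{k+1}=\hat x$. Once $x_t$ is known, pick $\xi_t$ orthogonal to $x_1,\dots,x_t$ and to $\xi_1,\dots,\xi_{t-1}$. This is possible because $\dim H\ge2k+2$. By Step 3, the answer at step $t$ involves only $\xi_1,\dots,\xi_t$, so the construction is consistent. As $\langle\xi_{k+1},\hat x\rangle=0$, inequality \eqref{E:gap} applies to the output. It remains to let $\sigma'\to\sigma(\ord)$.
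\end{proof}

\begin{remark}
For $n=k=1$, a finite cost forces $\nu_1=1$. With $b=1-a_1$, the cost is $L\max\{\frac{1-b}{1+b},\frac{b^2}{1-b^2}\}$. Its minimum is $L/3$, which gives $\risk=LR^2/8$, in agreement with \cite{Drori}.
\end{remark}

\section{Speedup from splitting the gradient}\label{S:speedup}
Theorem \ref{T:exact} turns questions about methods into questions about the scalar program \eqref{E:program}. In this section, we use it to compare orders. All the schedules constructed here are given in closed form.

\subsection{Unequal budgets: the guarantees add up}
We first prescribe the number of visits to each term, and look for the best way to interleave them.

\begin{theorem}\label{T:additive}
Let $k_1,\dots,k_n\ge1$ and $k=\sum_ik_i$. Some order with these numbers of visits satisfies
$$\risk(\ord)\le R^2\sum_{i=1}^n\frac{L_i}{(k_i+1)^2}.$$
If $\dim H\ge2k+2$, every order with these numbers of visits satisfies
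$$\risk(\ord)\ge\frac{\pi^2}{96}\,R^2\sum_{i=1}^n\frac{L_i}{(k_i+1)^2}.$$
\end{theorem}

\begin{proof}
{\it Upper bound.} We give each term its own schedule, and then merge the schedules. Fix $i$, write $K=k_i$, and put
$$c=\frac{2}{(K+1)^2+2},\qquad D=\frac{2K}{(K+1)c}.$$
For the $j$-th visit to this term, take
$$a^j=\frac{2j}{D},\qquad\kappa^j=1-b^j=\frac{j(j+1)}{D},\qquad c^j=\frac{(a^j)^2}{2\kappa^j},\qquad\nu^j=\frac{b^j+a^j/2}{1-c^j},$$
where the superscripts are indices, $b^0=1$ and $\nu^{K+1}=0$. We have $b^K=c$, so the weights are admissible, and $c^j=\frac{2j}{(j+1)D}\le c$. Moreover, $\nu^1=1$, and $b^j\le\nu^j\le b^{j-1}$ because $a^jb^{j-1}\le\kappa^j$. Thus $\nu^j$ is nonincreasing in $j$.

The point $u=0$, $w=1/(1-c^j)$, $g=a^jw/(2\kappa^j)$ is critical for the concave function in \eqref{E:omega}. The value of $\omega$ at this visit is therefore
$$\frac{c^j}{1-c^j}\le\frac{c}{1-c}=\frac{2}{(K+1)^2}.$$
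By \eqref{E:two_sides}, and since $\omega_0(c,0)\le c/(1-c)$, the same bound holds for $\omega_0(b^j,\nu)$ at $\nu=\nu^j$ and at $\nu=\nu^{j+1}$, for $1\le j\le K$. By convexity, it holds on the whole interval $[\nu^{j+1},\nu^j]$.

Now list the visits of all the terms by nonincreasing value of $\nu$, keeping the visits of each term in their own order. Consider a time $t\le k+1$, and a term that is not visited at that time. If it has had $j\ge1$ visits, then $\nu_t\in[\nu^{j+1},\nu^j]$. If it has had none, then $\nu_t=1$ and it contributes $\omega_0(1,1)=0$. The merged schedule thus has cost at most $\sum_i2L_i/(k_i+1)^2$, and Theorem \ref{T:upper} gives the bound.

{\it Lower bound.} Take an optimal schedule, and write $\sigma=\sigma(\ord)$. By \eqref{E:two_sides}, $\nu_1=1$. For $1\le t\le k$, the convex function $\nu\mapsto\sum_iL_i\omega_0(b_{i,t},\nu)$ is at most $\sigma$ at $\nu_t$ and at $\nu_{t+1}$, hence between them. These intervals cover $[0,1]$. Let $B_i$ be the set of values smaller than $1$ taken by $b_{i,t}$, which has at most $k_i$ elements. Then
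\begin{equation}\label{E:all_nu}
\sum_iL_i\,d_i(\nu)^2\le\sigma\quad\text{for all }\nu\in[0,1),\qquad\text{where }d_i(\nu)=\min_{b\in B_i}\frac{|b-\nu|}{\sqrt{1-b^2}}.
\end{equation}

We average \eqref{E:all_nu} over a random $\nu$ with density $\frac2\pi(1-\nu^2)^{-1/2}$. Fix $s>0$, and let $h=\arctan s$ and $\vartheta=\arccos(\nu\cos h)\in(h,\pi/2]$. For $b=\cos\phi$, the inequality $|b-\nu|\le s\sin\phi$ reads
$$\cos(\phi+h)\le\cos\vartheta\le\cos(\phi-h),$$
which confines $\vartheta$ to an interval of length at most $2h$. The values of $\vartheta$ for which $d_i(\nu)>s$ therefore have total length at least $\frac\pi2-(2k_i+1)h$. Since $|d\vartheta/d\nu|\le(1-\nu^2)^{-1/2}$ and $h\le s$, we get
$$\mathbb P\big(d_i(\nu)>s\big)\ge1-\frac{s}{s_i},\qquad s_i=\frac{\pi}{2(2k_i+1)}.$$
Hence $\mathbb E\,d_i(\nu)^2\ge\int_0^{s_i}2s(1-s/s_i)\,ds=s_i^2/3$, and $\sigma\ge\sum_iL_is_i^2/3$. As $r\mapsto r/(1+r)$ is increasing and concave,
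$$\frac{L\sigma}{L+\sigma}\ge\sum_i\frac{\pi^2L_i}{12(2k_i+1)^2+\pi^2}\ge\frac{\pi^2}{48}\sum_i\frac{L_i}{(k_i+1)^2}.$$
Theorem \ref{T:exact} completes the proof.
\end{proof}

Optimizing over the budgets gives the total number of gradients needed.

\begin{corollary}\label{C:third}
Let $\dim H=\infty$ and $\varepsilon>0$. The smallest length $k(\varepsilon)$ of an order with $\risk(\ord)\le\varepsilon$ satisfies
$$\max\Big\{n,\ \frac{\pi M}{\sqrt{96}}-n\Big\}\le k(\varepsilon)\le M+n,\qquad\text{where }M=\frac{R}{\sqrt\varepsilon}\Big(\sum_iL_i^{1/3}\Big)^{3/2}.$$
\end{corollary}

\begin{proof}
Let $\Lambda=\sum_iL_i^{1/3}$. For the upper bound, apply Theorem \ref{T:additive} with $k_i=\max\{1,\lfloor ML_i^{1/3}/\Lambda\rfloor\}$. For the lower bound, an order has length at least $n$ by definition, and H\"older's inequality gives $\sum_iL_i/(k_i+1)^2\ge\Lambda^3/(k+n)^2$.
\end{proof}

\begin{remark}
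OGM uses about $nR\sqrt{L/\varepsilon}$ component gradients. This is never less than $M$, and it approaches $nM$ when one of the $L_i$ dominates the others.
\end{remark}

\subsection{Equal smoothness: factor $\sqrt{96}/\pi$ acceleration}
For equal budgets, the schedule above resets all the terms at the same values of $\nu$. Staggering the visits is considerably better. Let $k=nN$ with $N\ge2$, and consider the cyclic order $i_t\equiv t\pmod n$. Define
$$h=\frac{\pi}{4(N-1)},\qquad\phi_t=\min\Big\{\frac{2h}{n}\max\{t,0\},\ \frac\pi2\Big\}\quad(t\in\mathbb Z),$$
and take the schedule
\begin{equation}\label{E:cosine}
a_t=\cos\phi_{t-n}-\cos\phi_t,\qquad\kappa_t=1-\cos\phi_t,\qquad\nu_t=\frac{\cos\frac12(\phi_t+\phi_{t-n})}{\cos\frac12(\phi_t-\phi_{t-n})}.
\end{equation}
Its weights are admissible, with $b_{i_t,t}=\cos\phi_t$. The following estimate is proved in Appendix \ref{A:cosine}.

\begin{lemma}\label{L:cosine}
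The schedule \eqref{E:cosine} satisfies $\sum_i\omega_{i,t}\le(\frac n3+4)\tan^2h$ for every $t\le k+1$.
\end{lemma}

This brings us to the speedup announced in the introduction.

\begin{theorem}\label{T:cyclic}
Let $L_i=L/n$ for all $i$, and let $N\ge2$. Run \eqref{E:method} for $N$ cyclic passes, with the schedule \eqref{E:cosine} and $\sigma=L(\frac13+\frac4n)\tan^2h$. Then
$$f(\hat x)-f^*\le\frac{LR^2}{6}\Big(1+\frac{12}{n}\Big)\tan^2\frac{\pi}{4(N-1)}.$$
Conversely, if $\dim H\ge2nN+2$, every order of length $nN$ satisfies
$$\risk(\ord)\ge\frac{\pi^2}{96}\,\frac{LR^2}{(N+1)^2}.$$
The ratio of the two bounds tends to $1$ as $n,N\to\infty$.
\end{theorem}

\begin{proof}
The first bound follows from Lemma \ref{L:cosine} and Theorem \ref{T:upper}. The second follows from Theorem \ref{T:additive}, since $\frac1n\sum_i(k_i+1)^{-2}\ge(N+1)^{-2}$ by convexity.
\end{proof}

\begin{remark}
Both constants in Theorem \ref{T:additive} are sharp. For $\pi^2/96$, this is Theorem \ref{T:cyclic}. For the constant $1$, take $n=1$, where $\risk\sim LR^2/k^2$ as $k\to\infty$ \cite{KimFessler,Drori}.
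\end{remark}

\begin{remark}
When all the terms are equal, a method that evaluates them at $N$ common points learns only $N$ values and gradients of $f$. By \cite{Drori}, its worst-case error on our class is then at least $(1-o(1))LR^2/N^2$ in high dimension. The coefficient $\frac{\pi^2}{96}(1+\frac{12}{n})$ is below $1$ for every $n\ge2$, so two terms already suffice to pass this limit.
\end{remark}

\subsection{Quadratic growth and possibly multiple minimizers}
We close with one of the geometries studied in \cite{WP}. Restarting turns Theorem \ref{T:cyclic} into a linear rate.

\begin{corollary}\label{C:growth}
Let each $f_i$ be convex and $(L/n)$-smooth, and suppose that $f(x)-f^*\ge\frac\mu2\dist(x,S)^2$ for all $x$, with $\mu>0$. Put $q=\mu/L$, and let $N\ge2$ be the smallest integer such that
$$\Big(1+\frac{12}{n}\Big)\tan^2\frac{\pi}{4(N-1)}\le\frac{3q}{e^2}.$$
Restart the method of Theorem \ref{T:cyclic} from its output every $N$ passes. Each run multiplies $f-f^*$ by at most $e^{-2}$, and the resulting exponent per pass satisfies
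$$\frac2N\sim\frac{8\sqrt3}{e\pi}\sqrt{\frac{n}{n+12}}\,\sqrt q\qquad\text{as }q\to0.$$
\end{corollary}

\begin{proof}
Place the origin at the restart point $x$, and apply Theorem \ref{T:cyclic} with $R^2=2(f(x)-f^*)/\mu$. The asymptotic formula follows from $\tan h\sim h$.
\end{proof}

\begin{remark}
With the same $q$, the full gradient method of \cite{WP} has the guaranteed exponent $2(\sqrt2-1)\sqrt q\approx0.83\sqrt q$ as $q\to0$, assuming a unique minimizer. The exponent in Corollary \ref{C:growth} is larger for $n\ge5$, tends to about $1.62\sqrt q$ as $n\to\infty$, and requires no uniqueness. It does use the sum structure, and the comparison takes $L=\sum_iL_i$ as the smoothness constant of $f$.
\end{remark}

\section{Conclusions}
For smooth convex sums visited in a prescribed order, the minimax error of deterministic methods in high dimension is given exactly by a scalar convex program. The program shows that the guarantees of the individual terms add up. It also shows that staggering the evaluations of many equally smooth terms carries the speedup over Nesterov's method from $\sqrt2$ to $8\sqrt3/\pi$, and no further. Whether choosing the order from the observed answers can improve these values remains open.

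\appendix

\section{Proof of Lemma \ref{L:dual}}\label{A:dual}

{\it Regularization.} For $0<\epsilon\le1$, let
$$E^\epsilon_{i,t}=E_{i,t}+\epsilon\big[u^2+w^2+(w-g)^2+(g-u)^2\big].$$
Define $\omega^\epsilon_{i,t}$ and $\sigma^\epsilon$ by \eqref{E:omega} and \eqref{E:program}, with $E^\epsilon$ in place of $E$. The forms $E^\epsilon_{i,t}$ are positive definite. Hence the maximizer in \eqref{E:omega} is unique, and $\omega^\epsilon_{i,t}$ is a smooth function of the schedule, whose derivatives can be computed with the maximizer held fixed.

Taking $g=w=0$ gives $\omega^\epsilon_{i,t}\ge\nu_t^2/3-1$. Since $\sigma^\epsilon\le\sigma(\ord)$, optimal schedules exist and stay in a compact set. Consider a limit point of them as $\epsilon\to0$. The functions $\omega^\epsilon_{i,t}$ are continuous and increase to $\omega_{i,t}$ as $\epsilon$ decreases to $0$. For each fixed $\epsilon'$, the $\epsilon'$-cost of the limit point is therefore at most $\lim_{\epsilon\to0}\sigma^\epsilon$, and so is its cost. Thus $\sigma^\epsilon\to\sigma(\ord)$. We fix $\epsilon$ with $\sigma^\epsilon\ge\sigma'$, take an optimal schedule, and set $\eta=1+\sigma^\epsilon/L$.

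\medskip
{\it Optimality conditions.} Let $(u_{i,t},g_{i,t},w_{i,t})$ be the maximizers, and put $\gamma_t=g_{i_t,t}$ for $t\le k$ and $\gamma_{k+1}=0$. Call $t$ {\it active} if $\lambda_t>0$, where $\lambda$ is a probability vector of multipliers for the maximum over $t$ in the regularized program. Then $\sum_iL_i\omega^\epsilon_{i,t}=\sigma^\epsilon$ for active $t$. With the maximizers held fixed, the schedule minimizes the affine function
\begin{equation}\label{E:affine}
-\sum_t\lambda_t\sum_iL_i\big[2\nu_tu_{i,t}+E_{i,t}(u_{i,t},\gamma_t,w_{i,t})\big].
\end{equation}
Here we used that $E_{i,t}$ does not depend on $g$ unless $i=i_t$. As $\nu_t$ is free, $\sum_iL_iu_{i,t}=0$ for every active $t\le k$. At each maximizer, homogeneity gives
$$1+\omega^\epsilon_{i,t}=E^\epsilon_{i,t}=w_{i,t}-\nu_tu_{i,t}.$$
Consequently, for every active $t$,
\begin{equation}\label{E:column}
\sum_iL_iw_{i,t}=L\eta\qquad\text{and}\qquad\sum_iL_iE_{i,t}(u_{i,t},\gamma_t,w_{i,t})\le L\eta.
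\end{equation}

{\it Signs.} Fix an active $t$ and an index $i$, and drop the subscripts. By \eqref{E:squares}, the maximizer solves
\begin{align}
(b-a)(w-u)+(a+\epsilon)(w-g)+(1-b+\epsilon)w&=1,\label{E:Kw}\\
(a+\epsilon)(g-w)+(\kappa+\epsilon)(g-u)+(\kappa-a)g&=0,\label{E:Kg}\\
(b-a)(u-w)+(\kappa+\epsilon)(u-g)+(1-b+a-\kappa+\epsilon)u&=-\nu.\label{E:Ku}
\end{align}
The sum of these equations is
\begin{equation}\label{E:Ksum}
(1-b+\epsilon)w+(\kappa-a)g+(1-b+a-\kappa+\epsilon)u=1-\nu.
\end{equation}
By \eqref{E:Kg}, $g$ is a convex combination of $w$, $u$ and $0$. Then \eqref{E:Kw} forces $w>\min\{u,0\}$. If $u\ge0$, all three unknowns are nonnegative, and \eqref{E:Ksum} gives $\nu\le1$. If $u\le0$, then $u\le\min\{w,g,0\}$, and \eqref{E:Ku} gives $\nu\ge0$. For $t\le k$, each case occurs for some $i$, because $\sum_iL_iu_{i,t}=0$. Hence $\nu_t\in[0,1]$, which also holds for $t=k+1$.

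Since $\nu\ge0$, equation \eqref{E:Ku} excludes $u>\max\{w,0\}$. If $w<0$, we would then have $u,g\le0$, contradicting \eqref{E:Ksum} and $\nu\le1$. Therefore,
\begin{equation}\label{E:wmax}
w\ge\max\{u,g,0\}.
\end{equation}
Equation \eqref{E:Kw} can be rewritten as
\begin{equation}\label{E:p}
(b-a)u+ag-w+\eta=\eta-1+\epsilon(2w-g),
\end{equation}
and the right-hand side is nonnegative by \eqref{E:wmax}.

Now let $t\le k$ and $i=i_t$. We claim that $g(g-u)\ge0$. If $\kappa>a$, then $\kappa$ can be decreased without leaving the admissible set, and the minimality of \eqref{E:affine} gives the claim. If $\kappa=a$, then $g=(u+w)/2$ by \eqref{E:Kg}, and $u+w\ge0$ by \eqref{E:Ksum}. Together with \eqref{E:wmax}, this gives $g(g-u)=(w+u)(w-u)/4\ge0$. Finally, \eqref{E:Kg} reads
$$(\kappa+\epsilon)(2g-u)=(a+\epsilon)w\ge0.$$
The numbers $g$ and $g-u$ have nonnegative sum and product, so $g\ge\max\{0,u\}$.

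\medskip
{\it Scaling.} Set $\tau_t=\sqrt{\lambda_t}$, and multiply $u_{i,t}$, $\gamma_t$ and $w_{i,t}$ by $\tau_t$. The inactive coordinates become zero. Properties (i) and (iv) follow from the minimality of \eqref{E:affine} and from \eqref{E:column}. Property (ii) follows from \eqref{E:wmax} and the last paragraph, and (iii) from \eqref{E:p}. \qed

\section{Proof of Lemma \ref{L:cosine}}\label{A:cosine}

Since $b_{i,k}=0$ for all $i$, we have $\omega_{i,k+1}=0$. Fix $t\le k$, and write
$$\alpha=\phi_{t-n},\qquad\beta=\phi_t,\qquad\nu=\nu_t,\qquad\frac{\beta-\alpha}{2}=xh,\qquad T=\tan(xh).$$
Here $x\in[0,1]$, the number $nx$ is an integer, and $T\le x\tan h$ by convexity. The addition formulas give
\begin{equation}\label{E:ends}
\cos\alpha-\nu=T\sin\alpha,\qquad\nu-\cos\beta=T\sin\beta.
\end{equation}
In particular, $0\le\nu\le\cos\alpha$.

\medskip
{\it The terms that are not visited.} They contribute $r(\phi_s)^2$ for $t-n<s<t$, where
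$$r(\phi)=\frac{\cos\phi-\nu}{\sin\phi}.$$
If $\alpha=0$, then $\nu=1$ and $r(\phi)=-\tan(\phi/2)$, a formula that also gives the right contribution at $\phi=0$. In all cases, $r$ is nonincreasing, and $|r|\le T$ on $[\alpha,\beta]$ by \eqref{E:ends}. An antiderivative of $r^2$ is
$$\frac{2\nu-(1+\nu^2)\cos\phi}{\sin\phi}-\phi=\frac{1-r^2}{2}\sin2\phi+r\cos2\phi-r-\phi.$$
If $\alpha>0$, then $r(\alpha)=T$ and $r(\beta)=-T$. The first two terms on the right then add up to $\sin(\alpha+\beta)/(2\cos^2(xh))$ at both ends. With a direct integration when $\alpha=0$, we obtain in both cases
$$\int_\alpha^\beta r(\phi)^2\,d\phi=2(T-xh)=2\int_0^{xh}\tan^2\theta\,d\theta\le\frac{2xh}{3}\,T^2.$$

The points $\phi_s$ divide $[\alpha,\beta]$ into $nx$ cells of length $2h/n$. To each interior point, assign the cell on its left if $r(\phi_s)\ge0$, and the cell on its right otherwise. These cells are distinct, and $r^2\ge r(\phi_s)^2$ on the assigned cell. The interior points thus contribute at most $nxT^2/3$. At most $n(1-x)$ further points coincide with $\alpha$ or $\beta$, and each contributes at most $T^2$. Hence
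\begin{equation}\label{E:others}
\sum_{i\ne i_t}\omega_{i,t}\le nx^2\Big(1-\frac{2x}{3}\Big)\tan^2h\le\frac n3\tan^2h.
\end{equation}

{\it The visited term.} Put $b=\cos\alpha$, $a=a_t$ and $\kappa=\kappa_t=1-b+a>0$. Maximizing over $g$ in \eqref{E:omega} gives
$$\omega_{i_t,t}=\sup_{u,w}\Big[2w-2\nu u-Q(u,w)+\frac{(aw-\kappa u)^2}{2\kappa}\Big]-1,\qquad Q(u,w)=u^2+w^2-2buw.$$
If $b=1$, then $\nu=1$ and $\kappa=a$. The bracket depends only on $w-u$, and $\omega_{i_t,t}=a/(2-a)=T^2$.

Suppose $b<1$. The function $2w-2\nu u-Q$ is maximal at
$$(u_0,w_0)=\frac{(b-\nu,\ 1-b\nu)}{1-b^2},$$
where its value is $1+\omega_0(b,\nu)=1+T^2$. By \eqref{E:ends},
$$\zeta:=aw_0-\kappa u_0=\frac{a(1+\nu)-(b-\nu)}{1+b}=\frac{T\big[(1+\nu)\sin\beta+\nu\sin\alpha\big]}{1+b}.$$
The Cauchy--Schwarz inequality for $Q$ gives $(aw-\kappa u)^2\le\chi\,Q(u,w)$, with
$$\chi=\frac{a^2+\kappa^2-2ab\kappa}{1-b^2},\qquad2\kappa-\chi=\frac{2(1+b)\sin^2\beta-\sin^2\alpha}{(1+b)^2}\ge\frac{(1+2b)\sin^2\beta}{(1+b)^2}>0.$$
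Expanding around $(u_0,w_0)$, and using $\sin\alpha\le\sin\beta$ and $0\le\nu\le b\le1$, we conclude that
$$\omega_{i_t,t}\le T^2+\sup_{s\ge0}\Big[\frac{(\zeta+s\sqrt\chi)^2}{2\kappa}-s^2\Big]=T^2+\frac{\zeta^2}{2\kappa-\chi}\le T^2+\frac{(1+2\nu)^2}{1+2b}\,T^2\le4\tan^2h.$$
Adding \eqref{E:others} proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{Nesterov} Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. {\it Soviet Math. Dokl.} 27 (1983).

\bibitem{DroriTeboulle} Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. {\it Math. Program.} 145 (2014).

\bibitem{KimFessler} D. Kim, J. A. Fessler. Optimized first-order methods for smooth convex minimization. {\it Math. Program.} 159 (2016).

\bibitem{WP} Z. Wang, J. Peypouquet. A unified analysis on the speedup of accelerated gradient methods: An inertial dynamics approach. arXiv:2502.16953.

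\bibitem{Drori} Y. Drori. The exact information-based complexity of smooth convex minimization. {\it J. Complexity} 39 (2017).

\bibitem{ITEM} A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. {\it Math. Program.} 199 (2023).

\bibitem{DroriTaylor} Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. {\it J. Complexity} 68 (2022).

\bibitem{OptISTA} U. Jang, S. Das Gupta, E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.

\bibitem{ProxITEM} M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.

\bibitem{WS} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. {\it NeurIPS} (2016).

\bibitem{AB} A. Agarwal, L. Bottou. A lower bound for the optimization of finite sums. {\it ICML} (2015).

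\bibitem{LanZhou} G. Lan, Y. Zhou. An optimal randomized incremental gradient method. {\it Math. Program.} 171 (2018).

\bibitem{ZSC} K. Zhou, A. M.-C. So, J. Cheng. Boosting first-order methods by shifting objective: new schemes with faster worst-case rates. {\it NeurIPS} (2020).

\bibitem{DIAG} A. Mokhtari, M. G\"urb\"uzbalaban, A. Ribeiro. Surpassing gradient descent provably: a cyclic incremental method with linear convergence rate. {\it SIAM J. Optim.} 28 (2018).

\bibitem{LanOuyang} G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. {\it Comput. Optim. Appl.} 82 (2022).

\bibitem{KB} D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. Preprint (2024).

\bibitem{PPR} C. Park, J. Park, E. K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. {\it Appl. Math. Optim.} 88 (2023).

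\bibitem{Constructive} Y. Drori, A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. {\it Math. Program.} 184 (2020).

\bibitem{NY} A. Nemirovski, D. Yudin. {\it Problem Complexity and Method Efficiency in Optimization}. Wiley (1983).

\bibitem{THG} A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. {\it Math. Program.} 161 (2017).

\end{thebibliography}

\end{document}
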